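\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}

\title{The Overlap Gap Property for sparse quadratic equations:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a $k$-sparse binary vector in $\mathbb{R}^n$ from $m\le k^2$ Gaussian quadratic equations. The main theorem of Cosse~\cite{cosse} asserts that the empirical loss over $k'$-sparse vectors has the Overlap Gap Property, with a gap on the scale $(k')^{3/2}/\sqrt m$. We give a short proof, which yields a gap wider by a factor of order $\sqrt{\log n}$. It applies when $n\ge (k')^8$ and $k\le k'\le (mk^2/\log n)^{1/3}$, two conditions on which the original argument also relies. The original statement has this logarithm in the numerator, and we show that a gap of the announced order can then fail to exist. The main step bounds a moment of order $3/2$ by Gaussian hypercontractivity. It replaces the second moment computation, the bivariate chi-squared density and the moderate deviation theory used in~\cite{cosse}.
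\end{abstract}

\section{Introduction}

Let $\bs x_0\in\{0,1\}^n$ have $k$ nonzero entries and let $k'\ge k$. Our subject is the problem
\begin{equation}\label{problem}
\begin{split}
\min_{\bs x}\quad &\hat R_m(\bs x)=\frac1m\sum_{i=1}^m\big(\langle \bs A_i,\bs x\bs x^\intercal\rangle-\langle \bs A_i,\bs x_0\bs x_0^\intercal\rangle+\varepsilon_i\big)^2,\\
\text{s.t.}\quad &\bs x\in\mathcal S_{k'}=\{\bs x\in\{0,1\}^n:\|\bs x\|_0=k'\}.
\end{split}
\end{equation}
The entries of the matrices $\bs A_i$ are independent $\mathcal N(0,1)$ variables. The noise $\bs\varepsilon$ is independent of them and satisfies $\E\|\bs\varepsilon\|^2=O(m)$. The overparametrized problem of~\cite{cosse} is the case $\bs\varepsilon=0$.

Up to logarithms, $k$ equations determine $\bs x_0$, whereas the polynomial time methods reviewed in~\cite{cosse} need about $k^2$ of them when the nonzero entries have equal size. As evidence that the range in between is hard, Cosse studies how the best loss depends on the overlap $\langle\bs x,\bs x_0\rangle$. This approach to inference is due to Gamarnik and Zadik, for sparse regression~\cite{gz17} and planted clique~\cite{gz19}. Ben Arous, Wein and Zadik~\cite{bwz} developed it for sparse PCA.

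All limits are taken as $k\to\infty$, with $k',m,n$ depending on $k$, and inequalities are meant for $k$ large. We write w.h.p.\ for ``with probability $1-o(1)$'', $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants.

\subsection{Topological barriers}

\begin{definition}[$k'$-OGP, see~\cite{bwz,cosse}]\label{defOGP}
Problem~\eqref{problem} has the $k'$-Overlap Gap Property with integer thresholds $1\le\zeta_1<\zeta_2\le k$ if there is a level $r$ for which, w.h.p.,
\begin{enumerate}
\item[(i)] some $\bs v,\bs w\in\mathcal S_{k'}$ of loss at most $r$ satisfy $\langle\bs v,\bs x_0\rangle\le\zeta_1$ and $\langle\bs w,\bs x_0\rangle\ge\zeta_2$;
\item[(ii)] no $\bs x\in\mathcal S_{k'}$ of loss at most $r$ satisfies $\zeta_1<\langle\bs x,\bs x_0\rangle<\zeta_2$.
\end{enumerate}
\end{definition}

The natural scale of the gap is
\[
D=(k')^{3/2}\sqrt{\frac{\log n}{m}}.
\]

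\begin{theorem}\label{main}
Suppose that $m\le k^2$, $n\ge(k')^8$ and
\begin{equation}\label{range}
k\le k'\le m^{1/3}k^{2/3}\log^{-1/3}(n).
\end{equation}
Then problem~\eqref{problem} has the $k'$-OGP with $\zeta_2-\zeta_1\ge cD$. By shrinking the gap, it also has the $k'$-OGP with $\zeta_2-\zeta_1=\lceil (k')^{3/2}/\sqrt m\,\rceil$.
\end{theorem}

This is Theorem~1 of~\cite{cosse}, with three differences from the printed wording.

\emph{The width.} The printed conclusion only bounds the width from above, by $O((k')^{3/2}/\sqrt m)$. Read literally, it is immediate whenever $n>k'$: take $\zeta_1=k-1$, $\zeta_2=k$ and $r=(k')^3$, so that (ii) is empty and (i) follows from Markov's inequality. The substance of the theorem is a gap that is at least this wide, and that is what we prove.

\emph{The dimension.} We make ``$n$ sufficiently large'' explicit as $n\ge(k')^8$. This is the inequality $(k')^{2k'}\le n^{k'/4}$ used in~\cite[Section 4.4]{cosse}. Some relation between $n$ and $k'$ is needed, since $n=k'+1$ leaves only two possible overlaps.

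\emph{The logarithm.} The printed statement has $\log^{1/3}(n)$ in~\eqref{range}. Its proof needs the barrier, which it places at overlap $D$, to lie in $[0,k]$ \cite[Proposition~5]{cosse}. The condition $D\le k$ is exactly the upper bound in~\eqref{range}. The next result shows that the sign of the exponent must be corrected.

\begin{proposition}\label{sharp}
Suppose that $m\le k^2$, $n\ge(k')^8$, $k\log n\le k'\le m/\log n$ and $D\ge5k$. Then for every fixed $\delta>0$, problem~\eqref{problem} does not have the $k'$-OGP with $\zeta_2-\zeta_1\ge\delta(k')^{3/2}/\sqrt m$.
\end{proposition}

For example, $m=\lfloor k^{3/2}\rfloor$, $k'=\lfloor k^{7/6}\rfloor$ and $n=k^{10}$ satisfy both these hypotheses and all the printed ones. We make no claim about nonempty gaps in the remaining cases with $D>k$. The other hypotheses of~\cite{cosse}, including $k'\le km^{1/4}/\log n$, need not be assumed in Theorem~\ref{main}.

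The proof of Theorem~\ref{main} occupies Sections~\ref{secLower}--\ref{secUpper}, together with Lemma~\ref{chi}. It keeps the outline of~\cite{gz17,bwz,cosse}: a lower bound on the loss, a study of the resulting curve, and a matching upper bound. The upper bound is the hard part. In~\cite{cosse} it is approached through the series for the joint density of two chi-squared variables. In related models it is obtained by restricting the second moment to ``flat'' configurations~\cite{bbsv,gz19,csz}. Here it follows from Lemma~\ref{hit}, which holds for an arbitrary target set and needs no joint density and no truncation. The lemma combines Nelson's inequality~\cite{nelson} with the fractional moment argument of Kahane and Peyri\`ere~\cite{kp}, in the conditional form used for branching processes by Hardy and Harris~\cite{hh}.

\section{Overlap Gap Property}

Write $K=k'$, $L=\log n$ and $\tau=K^2\sqrt{L/m}$. Throughout this section we assume
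\[
k\le K\le m/L,\qquad m\le k^2,\qquad n\ge K^8.
\]
This holds in Proposition~\ref{sharp}, and also in Theorem~\ref{main}, where $KL\le mk^2/K^2$. It implies
\begin{equation}\label{scales}
\sqrt{KL}\le D\le K,\qquad \tau\le\frac kK\cdot\frac{D^2}{\sqrt L}=o(D^2).
\end{equation}
There are $N_\ell=\binom k\ell\binom{n-k}{K-\ell}$ feasible vectors with overlap $\ell$. Let $\varphi(\ell)$ be their smallest loss.

Consider a Gaussian vector in $\mathbb R^m$ with covariance $s\bs I$ and mean of squared norm $ma$. The Chernoff bound for the lower tail of its mean square equals $e^{-h}$ at the level
\begin{equation}\label{defG}
G(a,s,h)=\sup_{0<q<1}\Big\{qa+\frac{qs}{1-q}\Big(\log\frac1q-\frac{2h}m\Big)\Big\}\le a+s.
\end{equation}
With $a_\ell=(k^2-\ell^2)^2/k^2$ and $s_\ell=K^2-\ell^4/k^2$, define
\[
\Gamma(\ell)=G(a_\ell,s_\ell,\log N_\ell),\qquad
\Gamma^+(\ell)=G\Big(k^2-\ell^2,\,K^2-\ell^2,\,\log\binom{n-k}{K-\ell}\Big).
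\]
For both curves, the first two arguments add up to $K^2+k^2-2\ell^2$. The curves agree at $\ell=0$ and at $\ell=k$.

\begin{proposition}\label{lower}
W.h.p., $\varphi(\ell)\ge\Gamma(\ell)-7\tau$ for all $0\le\ell\le k$.
\end{proposition}

\begin{proposition}\label{curve}
If $D\le k$, there are integers $1\le\zeta_1<\zeta_2\le k$ with $\zeta_2-\zeta_1\ge cD$ such that
\[
\Gamma(\ell)\ge\max\{\Gamma(0)+cD^2,\ \Gamma(k)+ck^2\}\qquad\text{for }\zeta_1\le\ell\le\zeta_2.
\]
\end{proposition}

\begin{proposition}\label{upper}
For any deterministic choice of $\ell\in\{0,\dots,k\}$, w.h.p.\ $\varphi(\ell)\le\Gamma^+(\ell)+CkD/\sqrt L$. If $\ell\le K/100$, the error term can be replaced by $C\tau$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\zeta_1,\zeta_2,c$ from Proposition~\ref{curve} and put $r=\min_{\zeta_1\le\ell\le\zeta_2}\Gamma(\ell)-cD^2/2$. Since $\tau=o(D^2)$, Proposition~\ref{lower} gives (ii). Since $D\le k$, Proposition~\ref{upper} gives, w.h.p.,
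\[
\varphi(0)\le\Gamma(0)+o(D^2)\le r,\qquad \varphi(k)\le\Gamma(k)+o(k^2)\le r,
\]
which is (i).
\end{proof}

The following elementary properties of $G$ are proved in Section~\ref{secAux}. They involve $\psi(q)=q-1-\log q=\sum_{j\ge2}(1-q)^j/j$, which satisfies
\begin{equation}\label{psi}
\frac{(1-q)^2}2\le\psi(q)\le\frac{(1-q)^2}{2q}\qquad(0<q<1).
\end{equation}

\begin{lemma}\label{chi}
Let $a,a'\ge0$ and $s,s',h,h'>0$, and write $G=G(a,s,h)$. The supremum in~\eqref{defG} is attained at the unique solution $q$ of
\begin{equation}\label{stat}
\psi(q)+\frac as(1-q)^2=\frac{2h}m,
\end{equation}
and $G=q^2a+qs$. We have $1-q\le2\sqrt{h/m}$, and $q\ge e^{-3}$ if $h\le m$. Moreover:
\begin{enumerate}
\item[(a)] $|G(a',s,h')-G|\le|a'-a|+3(a+s)\,|\sqrt{h'}-\sqrt h|/\sqrt m$.
\item[(b)] $\displaystyle G(a',s',h')-G\ge q\Big[(a'+s')-(a+s)+\frac{2s'(h-h')}{m(1-q)}+(1-q)\frac as(s-s')\Big]$.
\item[(c)] Let $\bs Y\sim\mathcal N(\bs\mu,s\bs I_m)$ with $\|\bs\mu\|^2=ma$, and let $R=\|\bs Y\|^2/m$. Then $P(R\le G)\le e^{-h}$. If $h>1$, then $P\big(R\le G+5(a+s)/\sqrt m\big)\ge e^{-h}$.
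\end{enumerate}
\end{lemma}

We also record that if $\bs y\sim\mathcal N(0,v\bs I_m)$ with $v\le k^2$, then w.h.p.
\begin{equation}\label{norm}
\big|\,\|\alpha\bs y+\bs\varepsilon\|^2/m-\alpha^2v\,\big|\le\tau\qquad\text{for all }|\alpha|\le1.
\end{equation}
Indeed, $\|\bs y\|^2/m=v+O(k^2/\sqrt m)$ and $\|\bs\varepsilon\|^2/m=O(1)$ in probability. The cross term is then $O(k)$ by Cauchy--Schwarz, and $k\le k^2/\sqrt m=o(\tau)$.

\subsection{Proof of Proposition~\ref{lower}. Lower bound (first moment method)}\label{secLower}

The case $\ell=k=K$ is trivial, since then $\Gamma(k)=0$. Condition on $\bs\varepsilon$ and on the vector $\bs y$ with entries $y_i=\langle\bs A_i,\bs x_0\bs x_0^\intercal\rangle\sim\mathcal N(0,k^2)$. If $\bs x$ has overlap $\ell$, then $\langle\bs A_i,\bs x\bs x^\intercal\rangle$ has variance $K^2$ and covariance $\ell^2$ with $y_i$. The vector of residuals of $\bs x$ therefore has conditional law
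\[
\mathcal N(\bs\mu_\ell,s_\ell\bs I_m),\qquad \bs\mu_\ell=\bs\varepsilon-(1-\ell^2/k^2)\bs y.
\]
By Lemma~\ref{chi}(c) and a union bound, with probability at least $1-(k+1)/n$,
\[
\varphi(\ell)\ge G\big(\|\bs\mu_\ell\|^2/m,\ s_\ell,\ \log N_\ell+L\big)\qquad\text{for all }\ell.
\]
By~\eqref{norm} and Lemma~\ref{chi}(a), w.h.p.\ the right side is at least $\Gamma(\ell)-\tau-6\tau$ for all $\ell$. \qed

\subsection{Proof of Proposition~\ref{curve}. The first moment curve}\label{secCurve}

We show that $\Gamma$ rises as one moves inward from either endpoint. We apply Lemma~\ref{chi}(b) with $(a,s,h)$ taken at the endpoint and $(a',s',h')=(a_\ell,s_\ell,\log N_\ell)$. At both endpoints $h\le KL\le m$, so $q\ge e^{-3}$. The last term in (b) can be dropped, because $s_\ell\le s_0$ and $a_k=0$.

\emph{The endpoint $0$.} Let $D/10\le\ell\le D/5$. Then $s_\ell\ge0.99K^2$ and $1-q\le2D/K$, while
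\[
\frac{N_\ell}{N_0}\le\Big(\frac{kK}{n-2K}\Big)^\ell\le n^{-\ell/2}.
\]
Using $K^3L/m=D^2$, we get
\begin{equation}\label{left}
\Gamma(\ell)-\Gamma(0)\ge q\ell\,(0.495D-2\ell)\ge cD^2.
\end{equation}
If $K\le1.02k$ we are done, since then $\Gamma(k)\le K^2-k^2\le0.039K^2$, whereas $\Gamma(0)\ge e^{-3}K^2\ge0.049K^2$.

\emph{The endpoint $k$, when $K>1.02k$.} Put $\kappa=k/K$. Since $\log N_k\ge(K-k)L/2$, equation~\eqref{stat} gives $\psi(q)\ge(1-\kappa)D^2/K^2$. It follows that
\[
(1-q)^2\ge(1-\kappa)D^2/K^2.
\]
For $q\ge1/2$ this is a consequence of~\eqref{psi}. For $q<1/2$ it holds because the right side is at most $(1-\kappa)\kappa^2\le1/4$.

Let $\ell=k-j$ with $k/2000\le j\le k/1000$. Then
\[
s_\ell\le K^2-k^2+4kj\le1.1(1-\kappa^2)K^2,\qquad \frac{N_\ell}{N_k}\le\frac{2^kn^j}{j!}\le n^j.
\]
As $(1+\kappa)\sqrt{1-\kappa}\le\sqrt2$ and $D\le k$, we obtain
\begin{equation}\label{right}
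\Gamma(\ell)-\Gamma(k)\ge2qj\Big[k+\ell-\frac{s_\ell L}{m(1-q)}\Big]\ge2qj\big[k+\ell-1.1\sqrt2\,D\big]\ge ck^2.
\end{equation}
Use the same $c$ in~\eqref{left} and~\eqref{right}. Choose the first interval if $\Gamma(0)+cD^2\ge\Gamma(k)+ck^2$, and the second otherwise. Both have length at least $D/2000$, and $D\to\infty$. \qed

\subsection{Proof of Proposition~\ref{upper} (fractional moment method)}\label{secUpper}

Let $d=K-\ell$. If $d=0$, then $\varphi(\ell)=\|\bs\varepsilon\|^2/m\le\tau$ w.h.p., so assume $d\ge1$. Let $S$ be the support of $\bs x_0$ and fix $T\subseteq S$ of size $\ell$. We search among the supports $T\cup U$, where $U$ runs over the $N=\binom{n-k}d$ subsets of $S^c$ of size $d$.

For $J\subseteq S^c$, let $\Lambda(J)=(T\cup J)^2\setminus T^2$. Let $\bs X_J\in\mathbb R^m$ have as its $i$th coordinate the sum of the entries of $\bs A_i$ over $\Lambda(J)$. The vector of residuals of $T\cup U$ is $\bs\mu+\bs X_U$, where
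\[
\bs\mu-\bs\varepsilon\sim\mathcal N\big(0,(k^2-\ell^2)\bs I_m\big),\qquad \bs X_U\sim\mathcal N(0,s\bs I_m),\qquad s=K^2-\ell^2.
\]
The vector $\bs\mu$ involves only the noise and the entries in $S\times S$, so it is independent of all the $\bs X_J$. We condition on it. For $0\le j\le d$, put
\[
t=\frac jd,\qquad\gamma=\frac{2\ell}{K+\ell},\qquad\rho_j=\frac{j^2+2\ell j}{d^2+2\ell d}=t^2+\gamma t(1-t),\qquad\pi_j=\binom dj\Big/\binom{n-k}j.
\]
If $|J|=j$, then $\rho_j=|\Lambda(J)|/s$, and $\pi_j$ is the fraction of the sets $U$ that contain $J$.

\begin{lemma}\label{hit}
Let $B\subseteq\mathbb R^m$ be a Borel set with $P(\bs X_U\in B)\ge p>0$, and let $Z=\#\{U:\bs X_U\in B\}$. For $0<\theta\le1$,
\begin{equation}\label{sum}
P(Z>0)^{-\theta}\le\sum_{j=0}^d\binom dj\big(\pi_j\,p^{-\omega_j}\big)^\theta,\qquad\omega_j=\frac{(1+\theta)\rho_j}{1+\theta\rho_j}.
\end{equation}
\end{lemma}

\begin{proof}
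The right side decreases with $p$, so we may assume $P(\bs X_U\in B)=p$. Fix $U$, and let $\mathcal F$ be generated by the matrix entries in $\Lambda(U)$. For $J\subseteq U$, put $f_J=P(\bs X_U\in B\mid\bs X_J)$.

If $U'\cap U=J$, then $\Lambda(U')\cap\Lambda(U)=\Lambda(J)$, and so $P(\bs X_{U'}\in B\mid\mathcal F)=f_J$. There are at most $N\pi_{|J|}$ such sets $U'$. Since $z\mapsto z^\theta$ is concave and subadditive,
\[
\E[Z^\theta\mid\mathcal F]\le\big(\E[Z\mid\mathcal F]\big)^\theta\le\sum_{J\subseteq U}(N\pi_{|J|}f_J)^\theta.
\]
By symmetry among the sets $U$,
\[
\E Z^{1+\theta}=N\,\E\big[\mathbf 1_B(\bs X_U)Z^\theta\big]\le N^{1+\theta}\sum_{J\subseteq U}\pi_{|J|}^\theta\,\E f_J^{1+\theta}.
\]
For $|J|=j$, hypercontractivity (Theorem~\ref{nelson}) gives
\[
\E f_J^{1+\theta}\le p^{(1+\theta)/(1+\theta\rho_j)}=p^{1+\theta-\theta\omega_j}.
\]
Finally, $P(Z>0)^{-\theta}\le\E Z^{1+\theta}/(Np)^{1+\theta}$ by H\"older's inequality.
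\end{proof}

Let $a=\|\bs\mu\|^2/m$. We apply the lemma to the ball
\[
B=\{\bs z:\|\bs\mu+\bs z\|^2\le mr_*\},\qquad r_*=G(a,s,h)+5(a+s)/\sqrt m,
\]
where $h>1$ is chosen below with $|\sqrt h-\sqrt{\log N}|\le1$. By Lemma~\ref{chi}(c) we can take $p=e^{-h}$. By~\eqref{norm} and Lemma~\ref{chi}(a), w.h.p.\ $r_*\le\Gamma^+(\ell)+C\tau$. If $Z>0$, then $\varphi(\ell)\le r_*$.

Put $M=N^{1/d}$, so that $K^7/2\le(n-k)/d\le M\le e(n-k)/d$. We will use the two bounds
\begin{equation}\label{pi}
\pi_j\le\Big(\frac d{n-k}\Big)^j\le e^jN^{-t},\qquad\pi_j\le\binom djN^{-t}.
\end{equation}
The second holds because $j\mapsto\log\binom{n-k}j$ is concave and vanishes at $0$.

\emph{The case $\ell\le K/100$.} Take $\theta=1/2$ and $h=\log N-12\sqrt d$. Then $\omega_j=3\rho_j/(2+\rho_j)$. If $\gamma=0$,
\[
t-\omega_j=\frac{t(1-t)(2-t)}{2+t^2}\ge\frac13\min\{t,1-t\}.
\]
For $t\le1/2$ this holds because $(1-t)(2-t)/(2+t^2)$ decreases to $1/3$. For $t\ge1/2$ it reduces to $(2t-1)(1-t)\ge0$. In general $\gamma\le1/50$ and $\rho\mapsto3\rho/(2+\rho)$ is $\frac32$-Lipschitz, so $t-\omega_j\ge0.3\min\{t,1-t\}$. Hence
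\[
N^{-t}p^{-\omega_j}\le M^{-0.3\min\{j,d-j\}}\,e^{-12\omega_j\sqrt d}.
\]
The term $j=0$ of~\eqref{sum} equals $1$. For $1\le j\le d/2$, the first bound in~\eqref{pi} shows that the $j$th term is at most
\[
\big(\sqrt e\,dM^{-0.15}\big)^j\le(2K^{-0.05})^j.
\]
For $j>d/2$ we have $\omega_j\ge1/3$. The binomial expansion of $(1+d^{-1/2})^d$ gives $\binom dj\le d^{(d-j)/2}e^{\sqrt d}$. By the second bound in~\eqref{pi}, the $j$th term is at most
\[
\binom dj^{3/2}M^{-0.15(d-j)}e^{-2\sqrt d}\le\big(d^{3/4}M^{-0.15}\big)^{d-j}e^{-\sqrt d/2}\le e^{-\sqrt d/2}.
\]
Since $d\ge0.99K\to\infty$, the sum in~\eqref{sum} is $1+o(1)$. Thus $Z>0$ w.h.p., and $\varphi(\ell)\le\Gamma^+(\ell)+C\tau$. This gives both claims, as $\tau\le kD/\sqrt L$ by~\eqref{scales}.

\emph{The case $\ell>K/100$.} Here a rough estimate is enough. Take $h=\log N$ and $\theta=1-\gamma=d/(K+\ell)$. Then $t-\rho_j=\theta t(1-t)\ge\theta\rho_j(1-t)$, which says that $\omega_j\le t$. The sum in~\eqref{sum} is therefore at most $\sum_j\binom dj^2\le4^d$, and $P(Z>0)\ge4^{-d/\theta}\ge16^{-K}$.

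We amplify this by concentration, a device that goes back to Frieze~\cite{frieze} and is also used in~\cite{cosse}. The function $F=\min_U\|\bs\mu+\bs X_U\|/\sqrt m$ is $K/\sqrt m$-Lipschitz in the matrix entries outside $S\times S$. By Theorem~\ref{conc},
\[
P\big(|F-\E F|\ge3K^{3/2}/\sqrt m\big)\le2e^{-9K/2}<16^{-K}\le P(F\le\sqrt{r_*}).
\]
Hence $\E F\le\sqrt{r_*}+3K^{3/2}/\sqrt m$, and w.h.p.\ $F\le\sqrt{r_*}+6K^{3/2}/\sqrt m$. As $r_*\le CK^2$ and $K\le m$, this gives
\[
\varphi(\ell)\le F^2\le r_*+CK^{5/2}/\sqrt m=r_*+CKD/\sqrt L.
\]
Since $K<100k$, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{sharp}. The limit of overparametrization}

This section is not used in Theorem~\ref{main}. Suppose the $k'$-OGP holds with $\zeta_2-\zeta_1\ge\delta D/\sqrt L$, and put $\ell=\zeta_1+1$. Then w.h.p.\ $\varphi(\ell')<\varphi(\ell)$ for some $\ell'\ge\zeta_2$.

For any $\ell'\in[\zeta_2,k]$, let $j=\ell'-\ell\ge\delta D/(2\sqrt L)$. Apply Lemma~\ref{chi}(b), with $(a,s,h)$ the arguments of $\Gamma^+(\ell)$ and $(a',s',h')$ those of $\Gamma(\ell')$. We have $q\ge e^{-3}$, $1-q\le2D/K$ and $s,s'=(1-o(1))K^2$. Since $k=o(jL)$,
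\[
h-h'\ge j\log\frac{n-2K}K-k\ge\Big(\frac78-o(1)\Big)jL.
\]
The last term in (b) is $O(Dk^4/K^3)=O(D^2/L^3)=o(jD)$. As $4k\le0.8D$, we obtain
\[
\Gamma(\ell')-\Gamma^+(\ell)\ge qj\Big[\Big(\frac78-o(1)\Big)D-4k\Big]\ge c\,\delta\frac{D^2}{\sqrt L}.
\]
By~\eqref{scales}, $\tau=o(D^2/\sqrt L)$, and $\ell\le k\le K/100$. Propositions~\ref{lower} and~\ref{upper} now show that w.h.p.\ $\varphi(\ell')>\varphi(\ell)$ for every $\ell'\ge\zeta_2$, a contradiction. \qed

\section{Auxiliary results}\label{secAux}

We have quoted two classical theorems. In both, $\bs g$ and $\bs g'$ are independent standard Gaussian vectors of the same dimension.

\begin{theorem}[Gaussian hypercontractivity~\cite{nelson}]\label{nelson}
For $0\le\rho\le1$, $\theta>0$ and bounded measurable $f$,
\[
\Big\|\E\big[f(\sqrt\rho\,\bs g+\sqrt{1-\rho}\,\bs g')\mid\bs g\big]\Big\|_{L^{1+\theta}}\le\|f(\bs g)\|_{L^{1+\theta\rho}}.
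\]
\end{theorem}

\begin{theorem}[Gaussian concentration, Theorem 5.6 in~\cite{blm}]\label{conc}
If $F$ is $\lambda$-Lipschitz, then $P(|F(\bs g)-\E F(\bs g)|\ge\lambda u)\le2e^{-u^2/2}$ for all $u>0$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{chi}]
The derivative in $q$ of the expression in~\eqref{defG} is
\[
\frac s{(1-q)^2}\Big[\psi(q)+\frac as(1-q)^2-\frac{2h}m\Big].
\]
The bracket decreases strictly from $+\infty$ to $-2h/m$, so the maximizer is given by~\eqref{stat}. The bounds on $q$ follow from $\psi(q)\le2h/m$ and~\eqref{psi}. At the maximizer,
\[
\frac1{1-q}\Big(\log\frac1q-\frac{2h}m\Big)=1-(1-q)\frac as.
\]
This gives $G=q^2a+qs$. Using the same $q$ in the supremum that defines $G(a',s',h')$ gives (b).

For (a), the expression in~\eqref{defG} is $1$-Lipschitz in $a$ for each $q$. By~\eqref{psi} and~\eqref{stat}, $\sqrt{2h/m}\le(1-q)(a+s)/(qs)$. Hence
\[
|\partial_hG|=\frac{2qs}{m(1-q)}\le(a+s)\sqrt{\frac2{mh}},
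\]
and we integrate in $h$.

For (c) we use Cram\'er's change of measure. Let $P$ be the law of $\bs Y$ and let $Q=\mathcal N(q\bs\mu,qs\bs I_m)$. Dividing the two densities and using~\eqref{stat},
\[
\frac{dP}{dQ}=e^{-h+\beta(R-G)},\qquad\beta=\frac{m(1-q)}{2qs}.
\]
This gives $P(R\le G)\le e^{-h}$. Under $Q$, the variable $R$ has mean $G$ and variance
\[
\sigma^2=\frac{2q^2s^2+4q^3as}m\le\frac{2(a+s)^2}m.
\]
Moreover $\beta^2\sigma^2=m(1-q)^2(\frac12+qa/s)\le2h$, by~\eqref{psi} and~\eqref{stat}. Chebyshev's inequality gives $Q(|R-G|\le\sqrt2\,\sigma)\ge1/2$, and therefore
\[
P\big(R\le G+2(a+s)/\sqrt m\big)\ge\tfrac12e^{-h-2\sqrt h}\ge e^{-(\sqrt h+1)^2}.
\]
For $h>1$, apply this with $(\sqrt h-1)^2$ in place of $h$ and use (a).
\end{proof}

\begin{thebibliography}{99}

\bibitem{cosse} A.~Cosse, ``Sparse recovery from quadratic equations, part II: hardness and incoherence,'' arXiv:2412.19341, 2024.

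\bibitem{gz17} D.~Gamarnik and I.~Zadik, ``High-dimensional regression with binary coefficients. Estimating squared error and a phase transition,'' arXiv:1701.04455, 2017.

\bibitem{gz19} D.~Gamarnik and I.~Zadik, ``The landscape of the planted clique problem: dense subgraphs and the overlap gap property,'' arXiv:1904.07174, 2019.

\bibitem{bwz} G.~Ben Arous, A.~S. Wein, and I.~Zadik, ``Free energy wells and overlap gap property in sparse PCA,'' arXiv:2006.10689, 2020.

\bibitem{bbsv} P.~Balister, B.~Bollob\'as, J.~Sahasrabudhe, and A.~Veremyev, ``Dense subgraphs in random graphs,'' \emph{Discrete Applied Mathematics}, vol.~260, 2019.

\bibitem{csz} Z.~Chen, C.~Sheehan, and I.~Zadik, ``On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule,'' arXiv:2408.00746, 2024.

\bibitem{nelson} E.~Nelson, ``The free Markoff field,'' \emph{Journal of Functional Analysis}, vol.~12, 1973.

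\bibitem{kp} J.-P. Kahane and J.~Peyri\`ere, ``Sur certaines martingales de Benoit Mandelbrot,'' \emph{Advances in Mathematics}, vol.~22, 1976.

\bibitem{hh} R.~Hardy and S.~C. Harris, ``A spine approach to branching diffusions with applications to $L^p$-convergence of martingales,'' in \emph{S\'eminaire de Probabilit\'es XLII}, Springer, 2009.

\bibitem{frieze} A.~M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Mathematics}, vol.~81, 1990.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
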